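# Consistent Query Answers under Primary Keys, Unary Foreign Keys and NOT NULL-Constraints: A Dichotomy for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its primary and foreign keys can be repaired by deleting tuples and by inserting tuples padded with null values. A query answer is consistent if it holds in every repair. We classify the data complexity of consistent query answering for all self-join-free Boolean conjunctive queries and all schemas with one primary key per relation, single-attribute foreign keys and NOT NULL-constraints. The problem is either in P or coNP-complete, and a polynomial-time test on the schema and the query tells which case applies. The foreign keys may be cyclic, may involve relations that the query does not mention, and need not correspond to its joins. The NOT NULL-constraints may forbid the nulls that a repair would insert. Hence the dichotomy also holds for the classical symmetric-difference repairs of databases without nulls.

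## 1 Introduction

Most relational schemas declare three kinds of integrity constraints (ICs): primary keys, foreign keys and NOT NULL-constraints (NNCs). Data collected from several sources often violates them. Following [1], such data can still be queried by considering its *repairs*, the consistent instances that differ minimally from it. Consistent query answering (CQA) returns what is true in all repairs.

A foreign key can be repaired by an insertion. If inserted tuples may carry arbitrary values, CQA under keys and inclusion dependencies is undecidable [4]. One way out is to allow only deletions [5]. Bravo and Bertossi [3] kept insertions, but filled the unknown attributes with SQL's null. They obtained decidability and $\Pi^p_2$-completeness for first-order queries and a wide class of ICs, assuming that no NNC forbids a null that a repair has to insert. This worst-case bound does not say whether a given query on a given schema can be answered efficiently.

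For primary keys alone, Koutris and Wijsen [7] answered that question for all self-join-free conjunctive queries. The closest work with foreign keys is by Hannula and Wijsen [6]. They treat unary foreign keys and classical repairs, and determine when CQA is first-order expressible. They do not determine when it is in P. They also require the foreign keys to be *about the query*: every relation in a foreign key must occur in the query, and the query, read as a database, must satisfy every foreign key. A real schema imposes its foreign keys whether or not a query follows them, and this affects the answers.

**Example 1.** Let $\mathit{Order}(\mathit{id};\mathit{status},\mathit{cust},\mathit{prod})$ have foreign keys to $\mathit{Cust}$ and $\mathit{Prod}$, which are empty. We ask whether some order is open. The orders are
$$(1;\mathrm{open},c,p),\qquad (2;\mathrm{closed},c,\mathit{null}),\qquad (3;\mathrm{closed},\mathit{null},p).$$
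A repair that keeps order 2 inserts customer $c$. One that keeps order 3 inserts product $p$. Either can be done while deleting order 1. If both are done, order 1 violates nothing, and minimality forces the repair to keep it. We will see that CQA for this one-atom query is coNP-complete. □

Here we prove a dichotomy between P and coNP-complete for self-join-free conjunctive queries under primary keys, arbitrary unary foreign keys and arbitrary NNCs. We need neither the assumption of [6] on foreign keys nor that of [3] on NNCs.

Section 3 describes null-based repairs by a greatest fixpoint. Section 4 states the criterion for schemas whose non-key attributes are nullable, and Sections 5 and 6 prove it. Section 7 reduces arbitrary NNCs, and thereby classical repairs, to that case.

We use the theorem of [7] as a black box, and we adapt its technique of mixing two valuations along an attack. The observation that an insertion can revive a dangling tuple is due to [6], where it is called block-interference.

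## 2 Preliminaries

The database domain is infinite and contains $\mathit{null}$. Every relation $R$ has attributes $R[1],R[2],\dots$, and a nonempty prefix of them is its primary key. We write the key before a semicolon. A set $\mathit{IC}$ consists of the following constraints, with their SQL meaning.

- *Primary keys.* Key attributes are NOT NULL, and no two tuples of a relation have the same key.
- *Unary foreign keys* $R[j]\to S$, where $S$ has a unary key and may equal $R$. Every non-null value in $R[j]$ is the key of an $S$-tuple.
- *NNCs* on any set of non-key attributes.

We call $\mathit{IC}$ *plain* if it has no NNC on a non-key attribute. Instances are finite and may contain nulls. A tuple with a null in a NOT NULL attribute belongs to no consistent instance, so we discard such tuples from the input.

**Definition 1.** A *candidate* for $D$ is an instance $r$ that satisfies $\mathit{IC}$ and in which every tuple of $r\setminus D$ has $\mathit{null}$ in all its nullable attributes. A *repair* is a candidate whose symmetric difference $\Delta(D,r)$ with $D$ is minimal under inclusion. □

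We use this direct formulation in place of the preorder of [3]. It follows the policy of the examples there: insert null where that is allowed, and an arbitrary value where it is not. If all attributes are NOT NULL, it gives the classical repairs of [1, 6].

A *query* $q$ is a Boolean conjunctive query, possibly with non-null constants, in which no relation occurs twice. We regard it as a set of atoms. As in [2, 3], a position is *relevant* if it holds a constant or a variable that occurs at least twice. A *match* of $q$ in an instance is a valuation $\theta$ that maps $q$ into the instance and puts no null in a relevant position. This is SQL's evaluation. The problem $\mathit{CQA}(q,\mathit{IC})$ asks whether $q$ has a match in every repair of a given $D$.

A *block* is a maximal set of tuples of one relation with the same key. A *selection* of an instance contains exactly one tuple from each block.

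Every atom $F$ induces a functional dependency $\mathit{key}(F)\to\mathit{vars}(F)$ between sets of variables. Let $F^+$ be the closure of $\mathit{key}(F)$ under the dependencies of the other atoms. Two variables are adjacent if they share an atom. We say that $F$ *attacks* a variable $y$ if a path of variables outside $F^+$ leads from a variable of $F$ to $y$. It attacks an atom $G\ne F$ if it attacks a variable of $G$. That attack is *strong* if the dependencies of all the atoms do not imply $\mathit{key}(F)\to\mathit{key}(G)$. A *strong cycle* is a cycle of attacks that includes a strong one.

**Theorem 1** ([7]). *For a fixed query $q$, deciding whether every selection of a null-free instance satisfies $q$ is coNP-complete if $q$ has a strong cycle, and is in P otherwise.* □

The upper bound extends to instances with nulls: replace each occurrence of $\mathit{null}$ by its own new value.

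## 3 Repairs and Supplied Keys

Until Section 7, $\mathit{IC}$ is plain. For an attribute $A$, let $\tau(A)$ be the set of relations $S_n$, $n\geq1$, for which there are foreign keys
$$A\to S_1,\quad S_1[1]\to S_2,\quad\dots,\quad S_{n-1}[1]\to S_n.$$

A *port* is a pair $(S,b)$, where $S$ has a unary key and $b$ is a non-null value of $D$ or $q$. A tuple $S(b;\dots)$ *occupies* this port. The *filler* of the port is $S(b;\mathit{null},\dots,\mathit{null})$. The *needs* of a tuple $t$ are the ports in the sets $\tau(A)\times\{t[A]\}$ with $t[A]\neq\mathit{null}$. In a consistent instance all needs are occupied.

A *request* is a pair $(A,b)$ of an attribute and a non-null value of $D$ or $q$. It stands for the decision to occupy the ports $\tau(A)\times\{b\}$, by fillers if necessary. For a set $U$ of requests, $[U]$ is the union of these sets of ports.

**Definition 2.** The set $\mathit{Sup}(U)$ of ports *supplied* under $U$ is the greatest set $Y$ with the following property:

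(∗) every port in $Y\setminus[U]$ is occupied by a tuple of $D$, called a *witness*, whose needs at non-key attributes lie in $Y$. □

Sets satisfying (∗) are closed under union, so $\mathit{Sup}(U)$ exists. It contains $[U]$, grows with $U$, and can be computed in polynomial time by repeatedly removing ports that violate (∗). The definition also gives:

- **(S1)** A tuple of $D$ with a unary key whose non-key needs are supplied occupies a supplied port.
- **(S2)** If $[U']\subseteq\mathit{Sup}(U)$, then $\mathit{Sup}(U\cup U')=\mathit{Sup}(U)$.

An atom is a *test* if it has a unary key and no relevant non-key position. The other atoms are *proper*. A test only asks whether a port is occupied, so we drop its non-key positions. A filler never matches a proper atom.

The *facts* are the tuples of $D$ in the relations of proper atoms, together with an expression $S(b)$ for every port $(S,b)$ such that $S$ is the relation of a test. The needs of $S(b)$ are $(S,b)$ and the ports in $\tau(S[1])\times\{b\}$. The *view* $V(U)$ is the set of facts whose needs lie in $\mathit{Sup}(U)$.

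**Lemma 1.** *Some repair of $D$ falsifies $q$ iff, for some set $U$ of requests, some selection of $V(U)$ falsifies $q$. Hence $\mathit{CQA}(q,\mathit{IC})$ is in coNP.*

*Proof.* Let $L$ be the set of tuples of $D$ whose needs are supplied under $U$. Let $D[U]$ be $L$ together with the fillers of those ports of $[U]$ that $L$ leaves unoccupied.

A port $(S,b)$ is occupied in $D[U]$ iff it and all of $\tau(S[1])\times\{b\}$ are supplied. From left to right this follows from (S1) and the definition of $\tau$. From right to left, the port is in $[U]$ or its witness is in $L$. Consequently every selection of $D[U]$ is a candidate. Moreover, some selection of $D[U]$ falsifies $q$ iff some selection of $V(U)$ does.

Let $s$ be a selection of $D[U]$ that falsifies $q$. Take a repair $r$ with $\Delta(D,r)\subseteq\Delta(D,s)$. The ports occupied in $r$ satisfy (∗), so $r\cap D\subseteq L$. Also $r$ contains $s\cap D$, which meets every block of $L$. Thus $r\cap D=s\cap D$ and $r\subseteq s$, so $r$ falsifies $q$.

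Conversely, let $r$ be a repair. Let $U$ contain $(A,t[A])$ for all $t\in r\cap D$ with $t[A]\ne\mathit{null}$. Then $r\cap D\subseteq L$, and we can extend $r\cap D$ to a selection $s$ of $D[U]$. All ports of $[U]$ are occupied in $r$, so the fillers added to $L$ belong to $r$. Hence $\Delta(D,s)\subseteq\Delta(D,r)$, and $s=r$. □

Requests therefore have two opposite effects. They give a block more tuples to choose from, which helps to falsify $q$. They also bring new blocks into the view, and a tuple must then be chosen from each of these.

## 4 The Dichotomy

A variable of $q$ is *fixed* if it is in the closure of $\emptyset$ under the dependencies of the atoms. An atom is fixed if all its variables are. Regard the fixed variables as distinct new constants, and remove the fixed atoms. The remaining atoms split into *components*, connected through shared variables. Every atom of a component has a variable in its key. The following notions, and attacks, refer to one component $p$.

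**Definition 3.** A *lever* is a non-key attribute $\ell$ with $\tau(\ell)\neq\emptyset$ that belongs to an atom $F_\ell\in p$ having at least one relevant non-key position. A *pull* is a request $(\ell,b)$ on a lever.

The lever is *exposed* if it is the only relevant non-key position of $F_\ell$, and it holds a variable $y_\ell$ that is neither equal to nor connected in $p\setminus\{F_\ell\}$ to a key variable of $F_\ell$. Then $\mathit{tail}(\ell)$ is the set of atoms connected to $y_\ell$ in $p\setminus\{F_\ell\}$. The tail is *matched at $b$* if it has a match with $y_\ell\mapsto b$. An exposed lever is *flat* if its tail consists of tests. □

The reason for a pull is to select a tuple that avoids $p$. For an exposed lever, this is useless when the tail is matched at the pulled value.

**Definition 4.** There are three kinds of *sites* $\sigma$. Each has a set $\mathit{dem}(\sigma)$ of demanded relations and a set $\mathit{own}(\sigma)$.

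- A *variable* $y$ of $p$. Here $\mathit{own}(y)$ contains the relations of the proper atoms of the form $S(y;\dots)$. The set $\mathit{dem}(y)$ contains the relations of the tests on $y$, and $\tau(A)$ for every attribute $A$ at which $y$ occurs, with $\mathit{own}(y)$ removed.
- A *column*, that is, a non-key attribute $S[j]$ of any relation with a unary key. Here $\mathit{dem}=\tau(S[j])$ and $\mathit{own}=\emptyset$.
- The *trap* $\widehat\ell$ of an exposed lever $\ell$. Here $\mathit{dem}=\mathit{dem}(y_\ell)\setminus\tau(\ell)$ and $\mathit{own}=\mathit{own}(y_\ell)$.

Put $\mathit{all}(\sigma)=\mathit{dem}(\sigma)\cup\mathit{own}(\sigma)$. A lever $\ell$ *meets* $\sigma$ if $\tau(\ell)\cap\mathit{dem}(\sigma)\ne\emptyset$.

The *site graph* has a column edge from $\sigma$ to every column of every $S\in\mathit{dem}(\sigma)$. It has a trap edge $\sigma\to\widehat\ell$ whenever $\ell$ is flat, meets $\sigma$, and $\mathit{dem}(\widehat\ell)\subseteq\mathit{all}(\sigma)$. □

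**Definition 5.** The *inputs* of a site $\sigma$, and their *traces*, are defined inductively.

- A lever $\ell$ that meets $\sigma$ is an input, unless $\ell$ is exposed and either $\sigma=y_\ell$ or there is an edge $\sigma\to\widehat\ell$. Its trace is $\tau(\ell)\cap\mathit{dem}(\sigma)$.
- A column $S[j]$ with $S\in\mathit{dem}(\sigma)$ is an input if it has an input itself. Its trace is $\{S\}$.

An attribute that qualifies in both ways counts as two inputs. A site is *sensitive* if it has an input. □

For an atom $G$, let $\tau_G(y)$ be the union of the sets $\tau(A)$ over the attributes $A$ at which $y$ occurs in $G$.

**Definition 6.** The component $p$ is *hard* if one of the following holds.

- **(H1)** $p$ has a strong cycle.
- **(H2)** Some trap is sensitive or lies on a cycle of the site graph.
- **(H3)** Two variables are sensitive.
- **(H4)** Some site, reachable from a variable by zero or more column edges, has two inputs that have incomparable traces or are two columns of one relation.
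- **(H5)** Some atom $G$ attacks a variable $y$ that has an input whose trace is not contained in $\tau_G(y)$. □

These conditions can be checked in time polynomial in the size of the schema and the query.

**Theorem 2.** *Let $\mathit{IC}$ be plain, and let $q$ be a self-join-free Boolean conjunctive query. If $q$ has a hard component, $\mathit{CQA}(q,\mathit{IC})$ is coNP-complete. Otherwise it is in P.*

**Example 2.** In Example 1, the variables for customer and product are both sensitive, so (H3) holds.

Now take $\mathit{Emp}(x;\mathrm{sales},w)$, where $w$ is the manager and $\mathit{Emp}[3]\to\mathit{Emp}$. Only $w$ is sensitive among the variables, and CQA is in P. If we add $\mathit{Emp}[2]\to\mathit{Dept}$, both columns of $\mathit{Emp}$ become inputs of $w$, and (H4) holds. □

**Example 3.** For $\{R(x;y),S(y;c,z)\}$, with $c$ a constant and $S[3]\to O$, condition (H5) holds because the $R$-atom attacks $z$.

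For $\{R(x;y),B(y;z)\}$, with $R[2]\to A$, $B[2]\to A$ and $B[2]\to B$, no site is sensitive. But the trap of $R[2]$ and the column $B[2]$ form a cycle, so (H2) holds. □

Two lemmas are used in both directions of the proof.

**Lemma 2.** *Suppose $p$ has no strong cycle, and let $\ell$ be exposed.*

*(a) $F_\ell$ attacks every variable of $\mathit{tail}(\ell)$, and no atom of that tail attacks $F_\ell$.*

*(b) If $\ell'$ is exposed and $F_{\ell'}\in\mathit{tail}(\ell)$, then $\mathit{tail}(\ell')\subsetneq\mathit{tail}(\ell)$, and $y_\ell$ does not occur in $\mathit{tail}(\ell')$. In particular, distinct exposed levers have distinct variables.*

*Proof.* (a) Let $Z$ be the set of variables of the tail. It is disjoint from the nonempty set $\mathit{key}(F_\ell)$. Every atom other than $F_\ell$ has a key variable, and has all or none of its variables in $Z$. So $F_\ell^+\cap Z=\emptyset$, and $F_\ell$ attacks all of $Z$. Also, $Z$ is closed under all the dependencies. An attack from a tail atom on $F_\ell$ would therefore be strong and would close a cycle.

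(b) By (a), $F_{\ell'}$ does not attack $F_\ell$, so $F_\ell\notin\mathit{tail}(\ell')$. Thus $\mathit{tail}(\ell')$ avoids $y_\ell$ and is connected to $F_{\ell'}$ without passing through $F_\ell$. □

**Lemma 3.** *Suppose the needs at the constant positions of $p$ are supplied. Let $\theta$ match $p'$ in the set of all facts, where $p'$ is $p$ or a tail. Let $y$ range over the variables of $p'$ with $\theta(y)\ne\mathit{null}$.*

*(a) If $\mathit{dem}(y)\times\{\theta(y)\}\subseteq\mathit{Sup}(U)$ for all $y$, then $\theta(p')\subseteq V(U)$.*

*(b) If $\theta(p')\subseteq V(U)$, then $\mathit{all}(y)\times\{\theta(y)\}\subseteq\mathit{Sup}(U)$ for all $y$, with $\mathit{all}(\widehat\ell)$ in place of $\mathit{all}(y_\ell)$ when $p'=\mathit{tail}(\ell)$.*

*Proof.* (a) Add the ports $\mathit{own}(y)\times\{\theta(y)\}$ to $\mathit{Sup}(U)$. The resulting set contains all needs of $\theta(p')$. It satisfies (∗), with tuples of $\theta(p')$ as the new witnesses. So it equals $\mathit{Sup}(U)$.

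(b) The demanded ports are needs of $\theta(p')$, and the others are supplied by (S1). □

## 5 The Tractable Cases

Assume that no component is hard. We look for a set of requests and a falsifying selection, as in Lemma 1.

We first dispose of the fixed atoms. Order them so that the key variables of each occur in earlier ones. Start with $U_0=\emptyset$, and treat them in turn. The key value of the current atom is known. If $V(U_0)$ has no fact with that key, we have falsified $q$. Otherwise, branch over all facts $t$ with that key, and add to $U_0$ the requests for the non-null non-key values of $t$. If $t$ does not match the atom under the current substitution, we have again falsified $q$. If it does, extend the substitution.

There are polynomially many branches. By (S2), if a falsifying selection exists, the branch that follows its choices either falsifies $q$ early or reaches the end. At the end of a branch it suffices to falsify one component, since the components and the fixed atoms have disjoint relations.

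So we must decide, for a component $p$, whether some $U\supseteq U_0$ has a view with a selection falsifying $p$. If $V(U_0)$ has no match of $p$, the answer is yes. Otherwise the needs at the constant positions are supplied, and Lemma 3 applies. From now on, views are restricted to the relations of $p$, and $U_0$ is tacitly added to the argument of $\mathit{Sup}$ and $V$. We write $Y_0=\mathit{Sup}(\emptyset)$.

A pair $(U,r)$ is *good* if $U$ is a set of pulls, $r$ is a selection of $V(U)$ that falsifies $p$, and $r$ does not match $\mathit{tail}(\ell)$ at $b$ for any $(\ell,b)\in U$ with $\ell$ exposed.

**Lemma 4.** *If a selection $r^*$ of some view $V(U^*)$ falsifies $p$, then there is a good pair.*

*Proof.* Let $U$ contain the pulls $(\ell,b)$ whose ports lie in $\mathit{Sup}(U^*)$, except those for which $\ell$ is exposed and $r^*$ matches its tail at $b$. By (S2), $V(U)\subseteq V(U^*)$. Extend $r^*\cap V(U)$ to a selection $r$ of $V(U)$.

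Consider a match in $r\cup r^*$, either of $p$ or of a tail at a given value. Suppose it sends an atom $F$ to a fact $t\notin r^*$. The fact $t^*\in r^*$ with the same key is outside $V(U)$. So $t^*$ has an unsupplied need at some non-key attribute $\ell$.

If $F$ has no relevant non-key position, replace $t$ by $t^*$. Otherwise $\ell$ is a lever and $(\ell,t^*[\ell])\notin U$. Hence $\ell$ is exposed, and $r^*$ matches its tail at $t^*[\ell]$. Replace $t$ by $t^*$, and use that match for $\mathit{tail}(\ell)$.

By Lemma 2(b), the result is a match of the same subquery, at the same value. It has fewer facts outside $r^*$. Repeating this gives a match in $r^*$. So $r$ has none of the forbidden matches. □

A pull $(\ell,b)$ is *dead* if $\ell$ is flat and $\mathit{dem}(\widehat\ell)\times\{b\}\subseteq Y_0$. It makes all tests of its tail true, so it occurs in no good pair.

A pair $(\sigma,b)$ is *served* by $U$ if $\mathit{all}(\sigma)\times\{b\}\subseteq\mathit{Sup}(U)$ and, in case $\sigma=y_\ell$, also $(\ell,b)\notin U$.

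**Lemma 5.** *Let $U$ be a set of pulls, none of them dead, and let $(\sigma,b)$ be served by $U$.*

*(a) If $(\ell,b)\in U$ and $\ell$ meets $\sigma$, then $\ell$ is an input of $\sigma$.*

*(b) Every $S\in\mathit{dem}(\sigma)$ with $(S,b)\notin Y_0$ is in the trace of an input of $\sigma$.*

*(c) If $\sigma$ is reachable from a variable by column edges, then $\mathit{dem}(\sigma)\times\{b\}$ is contained in $Y_0$ or in $\mathit{Sup}(\{u\})$ for a single $u\in U$.*

*Proof.* Call the ports in $\mathit{Sup}(U)\setminus Y_0$ *new*. For each new port outside $[U]$, fix a witness, and draw arrows to the new ports among its non-key needs. Every new port has a path to $[U]$. Otherwise the ports reachable from it could be added to $Y_0$ while preserving (∗). A path that starts in the demand of a served pair follows column edges through served pairs. It ends at a served pair $(\sigma',e)$ with a pull $(\ell',e)\in U$ such that $\ell'$ meets $\sigma'$.

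We claim that $(\widehat\ell,d)$ is not served if $\ell$ is flat and $(\ell,d)\in U$. Suppose it is. The pull is not dead, so some demanded port is new. Follow a path from it to $(\sigma',e)$ and $\ell'$. Since (H2) fails, $\ell'$ is not an input of $\sigma'$. Since $\sigma'$ is not a variable, there is a trap edge $\sigma'\to\widehat{\ell'}$. So $\ell'$ is flat and $(\widehat{\ell'},e)$ is served. Repeating the argument yields a cycle through a trap, which is excluded.

(a) The case $\sigma=y_\ell$ is ruled out by the definition of served. An edge $\sigma\to\widehat\ell$ would contradict the claim.

(b) If $(S,b)\in[U]$, use (a). Otherwise follow a path to $[U]$ and apply (a) at its end. The first column on the path is then an input of $\sigma$.

(c) We may assume that some demanded port is new. We use induction on the shortest distance from such a port to $[U]$. Since (H4) fails, the traces of the inputs of $\sigma$ form a chain.

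Suppose some pull of $U$ at $b$ meets $\sigma$, and take one with the largest trace. A new demanded port $(S,b)$ either belongs to such a pull, or $\{S\}$ is the trace of a column input. In both cases the chosen pull supplies it.

Otherwise, every new demanded port gives a singleton trace, so there is just one such port $(S,b)$. Only one column $S[j]$ of $S$ is sensitive. By (b), the needs of the witness $t$ at the other non-key attributes lie in $Y_0$. By induction, applied to $(S[j],t[j])$, one pull supplies its needs at $S[j]$. By (S1), that pull supplies $(S,b)$. □

We now turn the conditions on tails into matches of $p$. Fix a set $U$ of pulls, none dead. Obtain $V^*(U)$ from $V(U)$ by doing the following for each $u=(\ell,b)\in U$ with $\ell$ exposed.

- Add the *package* of $u$. It is a copy of $p\setminus\mathit{tail}(\ell)$ in which $y_\ell$ becomes $b$ and the other variables become fresh values. Its facts form singleton blocks.
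- *Mute* the tuples of $V(U)$ that have $b$ in attribute $\ell$. They stay in their blocks, but matches in $V^*(U)$ may not use them.

For $U'\subseteq U$, a fact is *$U'$-live* if it is in $V(U')$ or in the package of a pull of $U'$. A match of $p$ is $U'$-live if all its facts are.

**Lemma 6.** *Let $\theta$ be a match of $p$ in $V^*(U)$.*

*(a) If $\theta$ uses a fact of the package of $u$, it uses the whole package, and it is $U'$-live iff $u\in U'$.*

*(b) If $\theta$ uses no package and is $U'$-live, then $U'$ serves $(y,\theta(y))$ whenever $\theta(y)\neq\mathit{null}$.*

*(c) If $\theta$ is $U'$-live, it is $\emptyset$-live or $\{u\}$-live for some $u\in U'$.*

*Proof.* (a) Let $u=(\ell,b)$. The package is connected through its fresh values, so $\theta$ uses all of it. It uses no second package, since the two levers would then have their atoms in each other's tails. Thus the tail is matched in $V(U)$.

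By Lemma 3(b) and muting, $U$ serves $(\widehat\ell,b)$. It also serves $(z,\theta(z))$ for every other variable $z$ of the tail with $\theta(z)\ne\mathit{null}$. The trap has no input, as (H2) fails. Neither has $z$, as (H5) fails, $F_\ell$ attacks $z$, and $\tau_{F_\ell}(z)=\emptyset$. By Lemma 5(b), all these demands lie in $Y_0$. By Lemma 3(a), the tail is matched in $V(\{u\})$.

(b) This follows from Lemma 3(b) and muting.

(c) If $\theta$ uses a package, apply (a). Otherwise, by (b) and Lemma 5(b), the demands of the insensitive variables lie in $Y_0$. At most one variable is sensitive, as (H3) fails. Apply Lemma 5(c) to it, and then Lemma 3(a). □

**Lemma 7.** *Let $U_1\subseteq U$, and let $r$ and $s$ be selections of $V^*(U)$. Suppose $r$ has no $U_1$-live match, and selects a $U_1$-live fact in every block that has one. Then there is a selection with no $U_1$-live match, all of whose matches lie in $s$.*

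*Proof.* We move $r$ towards $s$ and maintain two properties. First, $r$ has no $U_1$-live match. Second, in every block with a $U_1$-live fact, the fact of $r$ is $U_1$-live or belongs to $s$.

While $r$ has a match $\theta$ with $\theta(G)\notin s$ for some atom $G$, replace $\theta(G)$ by the fact $t$ of $s$ in its block. This process terminates and preserves the second property.

Suppose a step creates a $U_1$-live match $\mu$. Then $\mu(G)=t$ is $U_1$-live, so $\theta(G)$ is $U_1$-live too. The two matches agree on $\mathit{key}(G)$, and their other facts lie in one selection. So they agree on $G^+$.

Let $\nu$ equal $\theta$ on the variables attacked by $G$, and $\mu$ on the others. If an atom is $G$ or contains an attacked variable, each of its variables is attacked or lies in $G^+$. So $\nu$ maps it as $\theta$ does. Every other atom is mapped as by $\mu$. Hence $\nu$ is a match in $r$ before the step. We obtain a contradiction by showing that $\nu$ is $U_1$-live.

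Suppose $\theta$ or $\mu$ uses a package, with lever $\ell$. The block of $\theta(G)$ has two facts, so $G\in\mathit{tail}(\ell)$. By Lemma 2(a), $\nu(F_\ell)=\mu(F_\ell)$. It follows that $\nu$ uses a package iff $\mu$ does, and then it is the same one. In that case $\nu$ is $U_1$-live by Lemma 6(a).

Otherwise we check the hypothesis of Lemma 3(a). At an unattacked variable, $\nu$ has the same demands as $\mu$. At an attacked variable $y$, Lemmas 6(b) and 5(b), applied to $U$, show that each demanded port is in $Y_0$ or has its relation in the trace of an input. Since (H5) fails, that trace is contained in $\tau_G(y)$. The port is then a need of the $U_1$-live fact $\theta(G)$. □

Call $U'\subseteq U$ *unavoidable* if every selection of $V^*(U)$ has a $U'$-live match. This property is monotone in $U'$. It can be tested in polynomial time: delete every block that has a muted fact or a fact that is not $U'$-live, and apply Theorem 1.

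The algorithm starts with $U$ the set of all pulls that are not dead.

1. If $U$ is not unavoidable, report that $p$ can be falsified.
2. Otherwise, find a minimal unavoidable $U'\subseteq U$ by removing pulls one at a time. If $U'=\emptyset$, report that $p$ cannot be falsified.
3. Otherwise, remove any one $u\in U'$ from $U$, rebuild $V^*(U)$, and return to step 1.

**Proposition 1.** *The algorithm is correct and runs in polynomial time.*

*Proof.* There are polynomially many pulls, and each round removes one.

If the algorithm stops in step 1, take a selection of $V^*(U)$ with no match, and drop the packages. This gives a selection of $V(U)$. A match of $p$ in it would have to use a muted tuple. Choose one whose lever has the smallest tail. By Lemma 2(b), that tail is matched without muted tuples. Together with the package, this gives a match in the original selection, a contradiction.

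Next we show that every good pair $(U_1,r_1)$ satisfies $U_1\subseteq U$ throughout. This holds initially. Extend $r_1$ to a selection $r$ of $V^*(U)$. A $U_1$-live match in $r$ would give a match in $r_1$ of $p$ or of a forbidden tail. So $r$ satisfies the hypotheses of Lemma 7.

Suppose step 3 removes a pull $u\in U_1$. By minimality, some selection $s$ has no $(U'\setminus\{u\})$-live match. Lemma 7 gives a selection with neither a $U_1$-live nor a $(U'\setminus\{u\})$-live match. By Lemma 6(c), it has no $U'$-live match. This contradicts the choice of $U'$.

Finally, if a good pair exists, the selection $r$ shows that $\emptyset$ is not unavoidable. So a stop in step 2 is correct by Lemma 4. □

## 6 The Intractable Cases

Let $p$ be a hard component. A component that consists of tests has no attacks and no levers, so $p$ has a proper atom. By connectedness, every variable of $p$ occurs in a proper atom.

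All our instances contain a *frame*. It consists of one copy of the proper atoms of $q$ outside $p$, with variables read as distinct values, and of fillers for all unoccupied ports at the values and constants of $q$. All these ports are always supplied. Every other tuple will have a value outside the frame in its key. Hence the frame determines the fixed variables and satisfies the rest of $q$. A selection of a view then satisfies $q$ iff it satisfies $p$.

Suppose (H1) holds. Tests contribute no attacks, connections or nontrivial dependencies. So the set $p'$ of proper atoms of $p$ has a strong cycle. Take a null-free instance for $p'$, and tag each value in a variable position with that variable. This preserves blocks and matches. Add the frame, and fillers for all unoccupied ports. Now every port is supplied and every test is true. So $q$ holds in all repairs iff $p'$ holds in all selections of the given instance, and Theorem 1 gives coNP-hardness.

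From now on $p$ has no strong cycle, so Lemma 2 applies.

**Definition 7.** Let $H$ consist of the frame and of further tuples. Each further tuple has a fresh value in its key, and contains only fresh values and nulls, apart from constants at the positions where $p$ has them.

A set $U$ of pulls at fresh values is *feasible* if there are a set of requests $W\supseteq U$ and a selection of $V(W)$ that matches neither $p$ nor, for any $(\ell,b)\in U$ with $\ell$ exposed, $\mathit{tail}(\ell)$ at $b$. The pair $(H,U)$ is a *switch* if $U$ is nonempty and infeasible, but each of its singletons is feasible. □

**Lemma 8.** *If a switch exists, $\mathit{CQA}(q,\mathit{IC})$ is coNP-hard.*

*Proof.* Subsets of feasible sets are feasible. Take a minimal infeasible subset $\{u_1,\dots,u_k\}$ of the switch, so $k\ge2$.

Let $\varphi$ be a CNF formula. For each propositional variable $x$, take a copy $H_x$ of $H$. The copies share only the frame. Represent $x$ by $u_1^x$ and $\neg x$ by $u_2^x$, so that clauses become sets of pulls. Add the unit clauses $\{u_i^x\}$ for $i\geq3$.

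For each clause, add a fresh copy of the proper atoms of $p$, with fillers for all other ports at its values. For each pull $(\ell,b)$ of the clause, add an *option* to the block of the copy of $F_\ell$. The option has $b$ in attribute $\ell$ and nulls in the other non-key attributes.

Call the $H_x$ and the clause copies *pieces*. Ports at clause values are always supplied. Supply in $H_x$ depends only on $H_x$ and on the requests at its values.

Suppose $\varphi$ is satisfied by some assignment. In each $H_x$, take the pull of the true literal and $u_3^x,\dots,u_k^x$. This set is feasible, and we use requests and a selection that show it. In each clause, select one option whose pull was taken, and select the copied tuples in the other blocks.

A match of $p$ that uses no option lies in one piece. This is impossible in $H_x$ by feasibility, and in a clause piece because one copied tuple is missing.

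So suppose a match uses the option for $(\ell,b)$. Then $\ell$ is the only relevant non-key position of its atom, and it holds a variable. The option is the only selected link between its clause piece and the other pieces. So $\ell$ is exposed, and its tail consists of the atoms matched outside that piece. A second option would put two atoms in each other's tails, against Lemma 2. Thus the tail is matched at $b$ inside one $H_x$, again against feasibility. Hence $p$ is falsified.

Conversely, let a selection $r$ of some $V(W)$ falsify $p$. Call a selected option *safe* unless its lever is exposed and $r$ matches the tail at the pulled value. Every clause has a safe option. Otherwise, start from the clause's copy of $p$. Repeatedly replace an unselected tuple by the selected option of its block, together with a tail match in $r$. This ends in a match of $p$ in $r$.

The ports of the selected options are supplied, so by (S2) their pulls may be added to $W$. Restricting to $H_x$ shows that the pulls of $H_x$ with a safe option form a feasible set. It contains $u_3^x,\dots,u_k^x$, and so not both $u_1^x$ and $u_2^x$. Make $x$ true iff it contains $u_1^x$. This satisfies $\varphi$. Lemma 1 completes the reduction. □

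We build switches from the following parts.

- A *node* is a fresh value $b$ with a site $\sigma$. Some relations of $\mathit{dem}(\sigma)$ are declared *open* at $b$. Every other relation of $\mathit{dem}(\sigma)$ gets a filler with key $b$.
- A *copy* of a set of atoms is the image of its proper atoms under a valuation by distinct fresh values. Each value is a node whose site is its variable.
- A *wire* from $b$ through a column $S[j]$, with $S$ open at $b$, is an $S$-tuple with key $b$, a node of site $S[j]$ in attribute $S[j]$, and nulls elsewhere.
- To *attach* an input at $b$, open a relation $S$ of its trace. If the input is a lever $\ell$, this yields the pull $(\ell,b)$. If it is a column, lay a wire through it to a fresh node. There, attach an input that comes earlier in the induction of Definition 5.

Attaching an input thus yields one pull, and requesting that pull supplies $(S,b)$. Since $\mathit{dem}$ and $\mathit{own}$ are disjoint, no filler or wire shares a block with a copied tuple.

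**Lemma 9.** *If a trap lies on a cycle of the site graph, a switch exists.*

*Proof.* Cycles contain only columns and traps of flat levers. For these sites $\mathit{all}=\mathit{dem}$. Edges $\sigma\to\widehat\ell\to\widehat{\ell'}$ imply an edge $\sigma\to\widehat{\ell'}$, and no trap has a loop. So a shortest closed walk that contains a trap has no two consecutive traps.

Go round this walk twice. Let its columns be $\sigma_1,\dots,\sigma_m$, indexed cyclically, and let $S_i$ be the relation of $\sigma_{i+1}$. Then $S_i\in\mathit{dem}(\sigma_i)$. Take nodes $b_i$ of site $\sigma_i$, and a wire from $b_i$ to $b_{i+1}$ through $\sigma_{i+1}$.

Whenever a trap $\widehat\ell$ lies between $\sigma_i$ and $\sigma_{i+1}$, take the pull $(\ell,b_i)$, and also open a relation of $\tau(\ell)\cap\mathit{dem}(\sigma_i)$ at $b_i$. In this case $S_i\in\mathit{dem}(\widehat\ell)$, so $S_i\notin\tau(\ell)$. We obtain at least two pulls, at different nodes.

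If all the pulls are requested, the ports $\mathit{dem}(\sigma_i)\times\{b_i\}$ together satisfy (∗). So the tails of the pulled levers are matched, and the set is infeasible.

If only one is requested, the port opened for another pull is not supplied. Going backwards round the cycle, no port $(S_i,b_i)$ is supplied. Hence no wire is in the view, and $p$ has no match. The tail of the requested pull is not matched either. □

**Lemma 10.** *If a trap is sensitive, or one of (H3), (H4), (H5) holds, a switch exists.*

*Proof.* Each construction has two pulls, $u_1$ and $u_2$.

- *Sensitive trap $\widehat\ell$.* Take a copy of $\mathit{tail}(\ell)$, giving the value $b$ of $y_\ell$ the site $\widehat\ell$. Let $u_1=(\ell,b)$. Obtain $u_2$ by attaching an input at $b$.
- *(H3).* Take a copy of $p$, and attach an input at each of the two variables.
- *(H4).* Take a copy of $p$, and lay wires along the path from the variable to the site. Attach both inputs there, opening for each a relation that is not in the other trace. If they are two columns of one relation, let a single tuple carry both wires.
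- *(H5).* Take copies $\theta_1,\theta_2$ of $p$ that differ exactly on the variables attacked by $G$. Attach the input at both $\theta_1(y)$ and $\theta_2(y)$, opening a relation outside $\tau_G(y)$.

In the last case, the only two copied tuples in a common block are $\theta_1(G)$ and $\theta_2(G)$. Indeed, if another atom has an attacked variable, its key is not contained in $G^+$. Its key then contains an attacked variable too.

We must prevent wires from forming matches. Call a lever *idle* if it is flat and $\mathit{dem}(\widehat\ell)=\emptyset$. Call a proper atom *inert* if it has a unary key and exactly one lever, and that lever is idle. An idle lever is never an input, and its trap is not sensitive. So $p$ has a proper atom that is not inert.

Suppose a wire lies in the relation of a proper, non-inert atom of $p$. The column of the wire is a lever, so the atom has a lever that is not idle. Add a *decoy* to the block of the wire. It has a fresh value in that lever, and nulls in the other non-key attributes.

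*Both pulls together are infeasible.* They supply all open ports. By Lemma 3(a), the copies and their test facts are in the view. Every selection then matches $p$ or, in the first construction, the tail at $b$.

*Each pull alone is feasible.* Request it. In case (H5), say the pull belongs to $\theta_1$. Then also request the needs of $\theta_2(G)$, and select that tuple. Next, request the needs of the decoy of every wire whose port is supplied so far. This supplies nothing new at the nodes. Select decoys in place of wires wherever decoys are in the view. Call the selection $r$.

Consider a match in $r$ of $p$, or of a tail at a node. It uses no decoy. The fresh value of a decoy occurs elsewhere only in test facts whose needs its own lever supplies, so a match through the decoy would make that lever idle. Hence proper atoms that are not inert are matched by copied tuples.

An inert atom shares only its key variable with other proper atoms. By connectedness, this variable occurs in a proper atom that is not inert. So in a match of $p$, or of $\mathit{tail}(\ell)$ at a copy of $y_\ell$, the inert atoms are matched by copied tuples as well.

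It follows that $p$ has no match in $r$:

- In the first construction, $F_\ell$ has no copied tuple.
- In (H3) and (H4), the match would be the copy. But the port opened for the other pull is not supplied, nor are the ports of the wires leading to it. So a demand of the copy fails.
- In (H5), the match uses $\theta_2(G)$. The attacked variables are connected to $G$ through attacked variables, so the match is $\theta_2$. Its open port at $\theta_2(y)$ is not supplied.

Similarly, for $u_1$ in the first construction, a match of the tail at $b$ would be the copy, whose open port is not supplied.

It remains to treat a pull $(\ell,b)$ where $\ell$ is exposed and is an input of the site $\sigma$ of $b$. We show that its tail is not matched at $b$.

If $\ell$ is flat, there is a relation $T\in\mathit{dem}(\widehat\ell)\setminus\mathit{all}(\sigma)$. The port $(T,b)$ is neither occupied nor requested, so a test of the tail fails.

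If $\ell$ is not flat, some proper atom of its tail contains $y_\ell$. The node $b$ is not a copy of $y_\ell$. Otherwise, by Lemma 2(b), $\sigma$ would be $y_\ell$ or $\widehat\ell$, and $\ell$ is an input of neither. So that atom cannot be matched by a copied tuple. It must be inert, with key $y_\ell$, and be matched by a wire from $b$. Such a wire exists only in (H4). There it belongs to the other input and is not in the view. □

Lemmas 8–10, the case (H1), Lemma 1 and Proposition 1 prove Theorem 2.

## 7 Conflicting NOT NULL-Constraints

Now let $\mathit{IC}$ have arbitrary NNCs. A database may then have infinitely many repairs, because inserted tuples must invent values. Let $\mathit{IC}^-$ be the plain set with the same keys and foreign keys.

Delete from $q$ a test $S(y;\dots)$ whenever the variable $y$ occurs in another atom at a NOT NULL attribute $A$ with $S\in\tau(A)$. A deletion may turn further atoms into tests. Repeat as long as possible, and call the result $q^\circ$. It is equivalent to $q$ on instances that satisfy $\mathit{IC}$. This step is related to the obedient positions of [6].

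**Theorem 3.** *Let $\mathit{IC}$ consist of primary keys, unary foreign keys and arbitrary NNCs, and let $q$ be a self-join-free Boolean conjunctive query. If $q^\circ$ has a hard component, $\mathit{CQA}(q,\mathit{IC})$ is coNP-complete. Otherwise it is in P.*

*Proof.* We replace forbidden nulls by values from a fixed finite instance, using the familiar idea of folding a chase (cf. [8]). Let $m$ exceed the number of atoms of $q$. Take fresh values $e_{A,n}$, for $A$ a NOT NULL non-key attribute and $n\in\mathbb Z_m$.

The *pool* has, for each $e_{A,n}$ and each $S\in\tau(A)$, an $S$-tuple with key $e_{A,n}$. This tuple has $e_{B,n+1}$ in every NOT NULL non-key attribute $B$, and nulls elsewhere. For an instance $J$, obtain $J^c$ by replacing each null in a NOT NULL attribute $A$ by $e_{A,0}$, and adding the pool. If $J$ satisfies $\mathit{IC}^-$, then $J^c$ satisfies $\mathit{IC}$.

Split $q^\circ$ into parts connected through shared variables, fixed or not.

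*Claim. A part with a proper atom holds in $J^c$ iff it holds in $J$.*

A match in $J$ clearly gives one in $J^c$. For the converse, suppose a match in $J^c$ puts $e_{A,n}$ in a relevant non-key position. That position is $A$, and it holds a variable. The value occurs in no other non-key attribute, so a second occurrence of the variable is the key of an atom matched in the pool. The relation of that atom is in $\tau(A)$. It is a different atom, since $n+1\ne n$. It is not a test, since $q^\circ$ admits no deletion. So it has a relevant non-key position, which holds some $e_{B,n+1}$.

Continuing in this way gives $m$ distinct atoms, which is impossible. Hence no relevant non-key position holds a pool value, and no proper atom is matched in the pool. No test is matched there either, since its variable occurs in a proper atom. This proves the claim.

*Next, if $D$ satisfies the NNCs, the consistent answers to $q^\circ$ under $\mathit{IC}$ and $\mathit{IC}^-$ coincide.*

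Let $r$ be an $\mathit{IC}$-repair that falsifies $q^\circ$. Replace the non-key values of its inserted tuples by nulls. This gives an $\mathit{IC}^-$-candidate $r_0$ that falsifies $q^\circ$. Take an $\mathit{IC}^-$-repair $r'$ with $\Delta(D,r')\subseteq\Delta(D,r_0)$. Add to $r'\cap D$ the inserted tuples of $r$ whose keys it does not use. The result uses every key of $r$ and of $r'$, so it is an $\mathit{IC}$-candidate. Its difference with $D$ is contained in that of $r$, so it equals $r$. Hence $r'\cap D=r\cap D$ and $r'\subseteq r_0$. Thus $r'$ falsifies $q^\circ$.

Conversely, let an $\mathit{IC}^-$-repair $r$ falsify a part with a proper atom. By the claim, so does the $\mathit{IC}$-candidate $r^c$. Take an $\mathit{IC}$-repair $r'$ with $\Delta(D,r')\subseteq\Delta(D,r^c)$. Drop its pool tuples and turn the remaining pool values into nulls. This gives an $\mathit{IC}^-$-candidate whose difference with $D$ is contained in that of $r$, so it equals $r$. Hence $r'\subseteq r^c$, and $r'$ falsifies $q^\circ$.

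If the falsified part consists of tests, it is already false in $V(\emptyset)$. A selection of $D[\emptyset]$ is a subset of $D$ and, by the proof of Lemma 1, an $\mathit{IC}^-$-repair. So it is also an $\mathit{IC}$-repair, and it falsifies that part.

The upper bounds now follow from Theorem 2. For hardness, let $D$ be an instance built in Section 6 for $q^\circ$ and $\mathit{IC}^-$. The instance $D^c$ satisfies the NNCs. Its needs at pool values are always supplied, and supply at the old values is as in $D$. So the selections of the views of $D$ and $D^c$ correspond, apart from facts whose key is a pool value. Parts with a proper atom keep their truth value by the claim. Parts that consist of tests are true in the frame. By Lemma 1, $D$ and $D^c$ have the same consistent answer under $\mathit{IC}^-$. Hence $D\mapsto D^c$ transfers the hardness to $\mathit{IC}$. □

**Example 4.** Consider $\{R(x;y,z),A(y),B(z)\}$ with $R[2]\to A$ and $R[3]\to B$. If both foreign keys are nullable, (H3) holds and CQA is coNP-complete. If either is declared NOT NULL, its test is deleted, and CQA is in P. □

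Declaring every attribute NOT NULL gives the classical case.

**Corollary 1.** *For symmetric-difference repairs of null-free databases under primary keys and any set of unary foreign keys, CQA for a self-join-free Boolean conjunctive query $q$ is coNP-complete if $q^\circ$ has a hard component, and is in P otherwise.* □

## 8 Conclusions

We have located the boundary between P and coNP-complete for consistent answers to self-join-free conjunctive queries, on every schema made of primary keys, unary foreign keys and NNCs. On the tractable side, the foreign keys are handled by polynomially many calls to an algorithm for primary keys alone. On the other side, hardness comes either from a strong cycle or from insertions that are harmless one at a time but not together.

Null values were introduced into repairs to make CQA decidable. In this setting they also give a normal form, since classical repairs and conflicting NNCs both reduce to the null-based case.

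We have not determined which of the tractable cases are first-order expressible when the foreign keys are not about the query. Composite foreign keys, additional UNIQUE constraints and self-joins are also outside our results.
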